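\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xbar}{\bar{x}}

\begin{document}

\title{Pareto Optimal Auctions for Divisible Items with Budget Limits:
A Dichotomy for Convex Cones of Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which classes of additive valuations admit individually rational,
Pareto optimal, and incentive compatible auctions for $m$ divisible items when
budgets are public. D\"utting, Henzinger, and Starnberger showed that a single
ray of valuations does and that the class of all valuations does not. We settle
the question for every convex cone of valuations common to all agents. If the
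cone has dimension at least two, then no {\em deterministic} mechanism exists
for any vector of two or more positive budgets. If, in addition, two budgets
are far enough apart, then no {\em randomized} mechanism with non-negative
payments exists, even when individual rationality and incentive compatibility
are required only in expectation and Pareto optimality only {\em ex post}.
Under the same conditions on budgets and payments, and for unrestricted
valuations, the ex post result extends to five or more indivisible items. For
unrestricted valuations and divisible items it also has a tight quantitative
form: if an agent who could profitably buy more must have spent a $1/\rho$
fraction of his budget, then the least $\rho$ achievable for all budgets is
exactly $m$.
\end{abstract}


\section{Introduction}
An auctioneer would like the agents to take part voluntarily, to report
truthfully, and to leave with no mutually beneficial trade left undone. Without
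budget limits the Vickrey-Clarke-Groves mechanism delivers all of this. With
budget limits its payments may be unaffordable, and what can be achieved
depends on the valuations that the agents may have.

For one divisible item and public budgets, Dobzinski et al.~\cite{DLN} and
Bhattacharya et al.~\cite{BCMX} reach all three goals with a variant of the
clinching auction of Ausubel~\cite{Ausubel}. D\"utting, Henzinger, and
Starnberger~\cite{DHS} carry this over to heterogeneous items when every
valuation is a multiple of one public vector of item qualities. Their main
theorem says that for arbitrary additive valuations the three goals are
incompatible, also for randomized mechanisms.

Two gaps remain between these results. The first, raised at the end of
\cite{DHS}, concerns the classes of valuations that lie between one ray and the
whole orthant. The second concerns randomization. The randomized mechanisms of
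\cite{BCMX,DHS} are shown to have Pareto optimal {\em realized} outcomes, while
the impossibility result assumes the stronger property that the {\em expected}
outcome is Pareto optimal. It therefore does not exclude extending these
mechanisms to all additive valuations. {\em We close both gaps for divisible
items and convex cones of valuations.}

\paragraph{Model.}
We have $n\ge2$ agents with positive public budgets and $m$ items. The private
valuations are additive and lie in a domain $D\subseteq\reals^m_{\ge0}$. The
domain is the same for all agents and is a cone, i.e., it is closed under
multiplication by non-negative numbers. We consider individual rationality
(IR), Pareto optimality (PO), no positive transfers (NPT), and dominant-strategy
incentive compatibility (IC). A randomized mechanism has a property {\em ex
interim} if its expected outcomes have it, and {\em ex post} if its realized
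outcomes do.

We also use a relaxation of PO. An outcome satisfies {\em no sale with factor
$\rho\ge1$} ($\rho$-NS) if every agent who could buy a piece of an item from
someone who values it less has already spent a $1/\rho$ fraction of his budget.

\paragraph{Results.}
(a) For {\bf PO ex interim} we show that no IR, PO, and IC mechanism exists on
{\em any} convex cone of dimension at least two, however narrow, and for
{\em any} budgets (Theorem~\ref{thm:cone}). If the budgets are not all equal,
two rays with the same support suffice (Theorem~\ref{thm:rays}). Like the main
theorem of \cite{DHS}, which each of them implies, these results do not assume
NPT. They apply to deterministic mechanisms for divisible items and to
randomized mechanisms for divisible or indivisible items.

(b) For {\bf PO ex post} and divisible items we show that on any convex cone
of dimension at least two there is no mechanism that is IR ex interim, NPT ex
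post, PO ex post, and IC ex interim, once the ratio of two budgets is large
enough (Theorem~\ref{thm:expost}). This is our main result. The four properties
are exactly those achieved in \cite{DHS} on a ray, so rays are maximal among
convex cones. NPT is needed here: without it a lottery has the other three
properties (Proposition~\ref{prop:lottery}).

(c) For {\bf unrestricted valuations} we show that (b) remains true when PO is
relaxed to $\rho$-NS for any $\rho<m$, whereas $m$-NS is achieved by a
deterministic mechanism. We also prove (b) for $m\ge5$ indivisible items
(Theorem~\ref{thm:factor}).

\paragraph{Related Work.}
The closest result is the main theorem of \cite{DHS}. Its proof uses unequal
budgets and changes the values of the items separately. For indivisible items
and deterministic mechanisms, Fiat et al.~\cite{FLSS} prove an impossibility
result for private interest sets. Le~\cite{Le} gives maximal domain results for
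combinatorial auctions in terms of which bidders are single-minded and which
are budget constrained. Impossibility results for non-additive valuations of
identical items appear in \cite{LM,CHLS,GMP}.

Goel et al.~\cite{GMP} extend clinching to polymatroids and exhibit a two-agent
packing polytope that admits no mechanism. Such a polytope can be described by
two rays of additive valuations, one for each agent. Their result thus concerns
a particular pair of publicly assigned rays, while Theorem~\ref{thm:rays}
concerns every pair with a common support when the ray is private. To our
knowledge, no earlier result excludes mechanisms for additive valuations that
are IC in expectation and PO ex post. A separate line of work replaces PO by
the approximation of liquid welfare; see \cite{DPL} and, recently, \cite{KST}.

\paragraph{Overview.}
Table~\ref{tab:summary} collects the results for divisible items. A plus means
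that a mechanism that is IR and IC ex interim and meets the stated requirement
exists for all budgets. A minus means that for some budgets it does not.
Circled entries are proved here.

\begin{table}[ht]
\centering\small
\caption{Results for Divisible Items and Public Budgets}
\label{tab:summary}
\begin{tabular}{lccc}
\hline
requirement & one ray & convex cone, $\dim\ge2$ & $\reals^m_{\ge0}$, $m\ge2$\\
\hline
PO ex interim & $+$ \cite{DHS} & $\ominus$ (all budgets)
  & $-$ \cite{DHS}, $\ominus$ (all budgets)\\
PO and NPT ex post & $+$ \cite{DHS} & $\ominus$ & $\ominus$\\
PO ex post & $+$ \cite{DHS} & $\oplus$ & $\oplus$\\
$\rho$-NS and NPT ex post & $+$ \cite{DHS}
  & $\ominus$ $\rho=1$, \ $\oplus$ $\rho\ge m$
  & $\ominus$ $\rho<m$, \ $\oplus$ $\rho\ge m$\\
\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
(a) We show that an agent who exhausts his budget against one opponent holds a
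bundle that is worth at least this budget to the opponent. This inequality
replaces an exact computation of the outcome and holds for all budgets. In
Theorem~\ref{thm:cone} we combine it with the misreport introduced in
\cite{DHS}, which raises some values and lowers others.

(b) PO ex post does not determine the expected outcome. We show that it still
forces the expected allocation to jump near profiles at which two very large
valuations are proportional. The IC constraints of the two agents together
carry this jump down to small valuations, where it would exceed the supply.
Deriving impossibility results from the integrability conditions of IC is an
established method; see Jehiel and Moldovanu~\cite{JM}. The pair of conditions
that arises here is a first-order form of John's equation~\cite{John}.

(c) We compute what a rich agent pays for all items along two paths of reports.
When he raises all values at once, he competes against the other agent's budget
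once. When he raises them in turn, he competes $m$ times against a $1/\rho$
fraction of it. IC forces the two payments to agree.


\section{Problem Statement}
Let $M$ be the set of items. Agent $i$ has a budget $b_i\in(0,\infty)$ and a
valuation $v_i\in D$. We write $v(S)=\sum_{j\in S}v_j$ and
$[t]^+=\max\{t,0\}$. Inequalities between vectors, strict or not, are meant in
every coordinate. An outcome consists of shares $x_{i,j}\ge0$ with
$\sum_i x_{i,j}\le1$ and payments $p_i\le b_i$. For indivisible items the shares
are $0$ or $1$. Agent $i$ has utility $v_i\cdot x_i-p_i$ and the auctioneer has
utility $\sum_i p_i$. A mechanism maps reported valuations to outcomes. We use
the following properties.

(a) {\em IR}: The utilities of the agents and of the auctioneer are
non-negative.
(b) {\em PO}: No outcome raises one of these utilities without lowering another.
(c) {\em NPT}: No payment is negative.
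(d) {\em IC}: Whatever the others report, no agent gains by misreporting.
(e) {\em $\rho$-NS} (for divisible items): If $p_i<b_i/\rho$ and $v_{i,j}>0$,
then all of item $j$ is assigned to agents $k$ with $v_{k,j}\ge v_{i,j}$.

We write NS for $1$-NS. For divisible items PO implies NS. Indeed, an agent with
$p_i<b_i$ can take an unassigned piece for free, and he can buy a small piece
from agent $k$ at unit price $v_{k,j}$.

A randomized mechanism respects the budgets in every realization. It has a
property ex post if its outcome has it almost surely at every profile. It has a
property ex interim if its expected outcomes form a deterministic mechanism for
divisible items with that property. Since every fractional allocation is the
mean of a lottery, this agrees with \cite{DHS}. PO ex interim implies PO ex
post.\footnote{The feasible utility vectors form a polyhedron, so a PO point
maximizes a sum of the utilities with positive weights. If the mean of a
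lottery maximizes this sum, then so does almost every realization.}

Our positive statements with NPT rest on the following result.

\begin{proposition}[\cite{DLN,BCMX}]\label{prop:clinching}
For one divisible item, any number of agents, and any public budgets, some
deterministic mechanism is IR, NPT, PO, and IC.
\end{proposition}

\paragraph{Two Agents.}
In all impossibility proofs we select two agents, call them $1$ and $2$, and
let the others report $0$. We denote the valuations of agents $1$ and $2$ by
$v,w$, their allocations by $x,y$, their payments by $p,q$, and their truthful
utilities by $U,V$. The last six are functions of $(v,w)$. By IR the other
agents pay at most $0$, so $p+q\ge0$. For agent $1$, IC reads
\begin{equation}\label{eq:ic}
U(v',w)\ge U(v,w)+(v'-v)\cdot x(v,w).
\end{equation}
We use two standard consequences \cite{Myerson,Rochet,BCL}. The first is weak
monotonicity (WMON), $(v'-v)\cdot(x(v',w)-x(v,w))\ge0$. The second is that
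along any segment in $D$ the function $U(\cdot,w)$ is convex and satisfies
\begin{equation}\label{eq:env}
U(v',w)-U(v,w)=\int_0^1 (v'-v)\cdot x(v+\tau(v'-v),w)\,d\tau .
\end{equation}
The same holds for agent $2$. Because $D$ is a cone, we may change the unit of
money so that $b_1=1$.

\paragraph{Two Dimensions.}
Suppose that $D$ is a convex cone of dimension at least two. Take two distinct
vectors in $D$ whose entries sum to $1$. Let $\beta$ be their midpoint and let
$d$ be a small non-zero multiple of their difference. We only use reports in
the plane $P$ spanned by $\beta$ and $d$, so we can ignore the items outside
the support of $\beta$. We then have
\begin{equation}\label{eq:normal}
\beta>0,\quad \beta(M)=1,\quad d(M)=0,\quad |d_j|\le\beta_j/6,\quad
\beta+\sigma d\in D\ \text{ for }|\sigma|\le3 .
\end{equation}
Note that $d$ has both positive and negative entries.


\section{Pareto Optimality Ex Interim}
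In this section we extend the impossibility result of \cite{DHS} to all convex
cones of dimension at least two and all budgets, and then to two rays and
unequal budgets. We do not assume NPT.

\paragraph{Exhausted Budgets.}
Call an agent {\em slack} if he pays less than his budget. Under NS a slack
agent receives every item that he values more than his opponent does. Part (a)
of the next lemma deals with agents who are not slack. Part (b) follows an
argument from \cite{DHS}. The proofs of all lemmas are in the appendix.

\begin{lemma}\label{lem:budget}
Consider a deterministic mechanism for divisible items on a cone $D$ that is
IR, NS, and IC.
(a) If $p(v,w)=b_1$, then $w\cdot x(v,w)\ge b_1$. If $q(v,w)=b_2$, then
$v\cdot y(v,w)\ge b_2$.
(b) If $w>0$, then $U(0,w)=0$.
\end{lemma}

\paragraph{Deterministic Mechanisms on Convex Cones.}
We let agent $2$ value the items at slightly more than the budget of agent $1$.
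Agent $2$'s incentives then force all items to go to agent $1$, at a price that
is too low for agent $1$'s incentives.

\begin{theorem}\label{thm:cone}
Let $D$ be a convex cone of dimension at least two. For every $n\ge2$ and all
positive public budgets, no deterministic mechanism for divisible items on $D$
is IR, PO, and IC.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists. Assume $1=b_1\le b_2$ and take $\beta,d$
as in \eqref{eq:normal}. Let $J$ be the set of items that minimize
$d_j/\beta_j$. Choose $\epsilon>0$ with $\epsilon<\beta_j$ for all $j$ and
$\epsilon\beta_j<-d_j$ for $j\in J$. Put
\[
v=3(\beta+d),\qquad w=(1+\epsilon)\beta,\qquad w'=\beta-d .
\]
Then $v>w$ and $v>w'$. The items in $J$ are those that minimize $v_j/w_j$, and
they satisfy $w'_j>w_j$.

At $(v,w')$ agent $1$ receives everything. This follows from NS if he is slack,
and from Lemma~\ref{lem:budget}(a) and $w'(M)=1$ otherwise. The same two cases
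give $w\cdot y(v,w)\le\epsilon$. Hence $y_j(v,w)<1$ for all $j$, and since PO
leaves nothing unused, $x_j(v,w)>0$ for all $j$.

Suppose that $y_k(v,w)>0$ for some $k\notin J$. For $j\in J$ and small
$\delta>0$, agent $1$ could hand over $\delta/w_j$ of item $j$ in return for
$\delta/w_k$ of item $k$. He would gain and agent $2$ would be indifferent,
contrary to PO. So $y(v,w)$ is supported on $J$. As $y(v,w')=0$, WMON gives
$(w-w')\cdot y(v,w)\ge0$, and therefore $y(v,w)=0$.

Against $w$, agent $1$ can thus obtain all items for at most $1$ by reporting
$v$. By IC, $U(w,w)\ge w(M)-1=\epsilon$.

Now consider the profiles $(\tau w,w)$ with $\tau<1$. If agent $2$ is slack,
then $x=0$. Otherwise Lemma~\ref{lem:budget}(a) gives
$\tau w\cdot y\ge b_2\ge1$, which implies $\tau\ge1/(1+\epsilon)$ and
$w\cdot x\le\epsilon$. By \eqref{eq:env} and Lemma~\ref{lem:budget}(b),
\[
U(w,w)=\int_0^1 w\cdot x(\tau w,w)\,d\tau
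\le\epsilon\Big(1-\frac1{1+\epsilon}\Big)<\epsilon ,
\]
a contradiction.
\end{proof}

\paragraph{Deterministic Mechanisms on Two Rays.}
With unequal budgets convexity is not needed. The reason is that the price at
which the richer agent obtains all items depends on the ray that he reports.

\begin{theorem}\label{thm:rays}
Let the cone $D$ contain two non-proportional vectors $\alpha,\alpha'$ with the
same support, and let the public budgets not all be equal. Then no
deterministic mechanism for divisible items on $D$ is IR, NS, and IC. In
particular, none is IR, PO, and IC.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists. Assume $b_1<b_2$, ignore the items
outside the common support, and scale $\alpha$ so that $\alpha(M)=1$. Define
\[
c=\max_{\tau>0}\ \tau\,\alpha'(\{j:\alpha_j\ge\tau\alpha'_j\}).
\]
The maximum is attained at one of the ratios $\alpha_j/\alpha'_j$. It is at most
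$\alpha(M)=1$, and equality would require $\alpha=\tau\alpha'$. So $0<c<1$. Fix
$t$ with $b_1<t<\min\{b_2,b_1/c\}$ and let $v=t\alpha$. By
Lemma~\ref{lem:budget}(a), agent $2$ is slack whenever agent $1$ reports
$t'\alpha$ with $t'\le t$.

{\em Case 1:} $w=s\alpha'$ with $s>0$. Agent $1$ only holds items with
$v_j\ge w_j$, so $w\cdot x\le ct<b_1$ and he is slack as well. Hence every item
goes to an agent who values it most, and \eqref{eq:env} gives
$V(v,s\alpha')=V(v,0)+\sum_j[s\alpha'_j-v_j]^+$. For large $s$, agent $2$
receives everything and pays $t-V(v,0)$.

{\em Case 2:} $w=s\alpha$. Let $0<s<t$. Agent $1$ receives nothing when he
reports $t'\alpha$ with $t'<s$. So $U(w,w)=0$ by \eqref{eq:env} and
Lemma~\ref{lem:budget}(b). Since type $w$ of agent $1$ does not gain by
reporting $v$, we get $w\cdot x(v,w)\le p(v,w)\le b_1$. Agent $2$ is slack, so
$x+y=\one$ and $\alpha\cdot y(v,w)\ge1-\min\{1,b_1/s\}$. For $s>t$, agent $2$
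receives everything, and by \eqref{eq:env} he pays at most
\[
\int_0^t\min\{1,b_1/s'\}\,ds'-V(v,0)
=b_1\Big(1+\ln\frac{t}{b_1}\Big)-V(v,0)<t-V(v,0).
\]

Thus agent $2$ with valuation $s\alpha'$, for large $s$, gains by reporting
$2t\alpha$. This contradicts IC.
\end{proof}

\paragraph{Randomized Mechanisms for Divisible and Indivisible Items.}
Passing to expected outcomes, as in \cite{DHS}, gives the following.

\begin{corollary}
If the domain and the budgets are as in Theorem~\ref{thm:cone} or
Theorem~\ref{thm:rays}, then no randomized mechanism for divisible or
indivisible items is IR, PO, and IC ex interim.
\end{corollary}


\section{Pareto Optimality Ex Post}
In this section only the realized outcomes have to be efficient. A mechanism
can now withhold an item from an agent in some realizations, charge him his
whole budget in these, and charge him little in the others. The expected
outcome then violates NS, and Lemma~\ref{lem:budget} does not apply. We first
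identify constraints that do survive in expectation. We then use them for
convex cones and for unrestricted valuations.

Call a randomized mechanism {\em admissible} if it is IR ex interim, NPT ex
post, and IC ex interim.

\paragraph{Limit Rules.}
Let $\phi:[0,\infty)\to[0,1]$ be continuous with $\phi(0)>0$. A {\em
$\phi$-rule} assigns to each $(v,w)\in D\times D$ allocations $x,y\ge0$ with
$x+y\le\one$ and payments $p\in[0,1]$ and $q\ge0$. It must be IC for both
agents and satisfy $U,V\ge0$ and
\begin{align}
&x_j+y_j=1\ \text{ if }w_j>0,\qquad y_j=1\ \text{ if }w_j>v_j,\label{eq:rich}\\
&p\ge\phi(w_j)(1-x_j)\ \text{ if }v_j>w_j.\label{eq:poor}
\end{align}

\begin{lemma}\label{lem:limit}
(a) If admissible mechanisms for divisible items that are $\rho$-NS ex post
exist on $D$ for arbitrarily large $b_2/b_1$, then there is a $\phi$-rule on
$D$ with $\phi\equiv1/\rho$.
(b) If admissible mechanisms for indivisible items that are PO ex post exist on
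$D$ for arbitrarily large $b_2/b_1$, then there is a $\phi$-rule on $D$ with
$\phi(s)=[1-s]^+$.
\end{lemma}

For $w>0$, a $\phi$-rule gives agent $1$ nothing at $(\tau w,w)$ with $\tau<1$.
Also $U(0,w)=0$, because $U\ge0$ and $p\ge0$. So $U(w,w)=0$ by \eqref{eq:env},
and IC yields
\begin{equation}\label{eq:price}
w\cdot x(v,w)\le p(v,w)\le1\qquad\text{for all $v\in D$.}
\end{equation}

\paragraph{Randomized Mechanisms on Convex Cones.}
Take $\beta,d$ as in \eqref{eq:normal} and let
$\Omega=\{s(\beta+\sigma d):s>0,\ |\sigma|<3\}$, an open subset of the plane
$P$. Every profile in $\Omega\times\Omega$ can be written uniquely as
\[
w=s(\beta+\sigma d),\qquad v=rw+\zeta d ,
\]
where $(s,\sigma,r,\zeta)$ depends continuously on the profile. The valuations
are proportional exactly if $\zeta=0$. Since $w\ge s\beta/2$ and
$|d_j|\le\beta_j/6$, inequality \eqref{eq:price} gives
\begin{equation}\label{eq:small}
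|d\cdot x(v,w)|\le\min\{1,1/s\}.
\end{equation}
The next lemma says that for large $s$ the quantity $s\,d\cdot x$ changes by a
constant while $\zeta$ crosses an interval of length only $O(1/s)$.

\begin{lemma}\label{lem:jump}
There are constants $\gamma,C>0$, depending only on $\beta$ and $d$, such that
every $\phi$-rule with $\phi\equiv1$ satisfies
\[
\zeta\,d\cdot x(rw+\zeta d,w)\ \ge\ \frac{\gamma|\zeta|}{s}-\frac{C}{s^2}
\]
whenever $w=s(\beta+\sigma d)$, $s\ge1$, $|\sigma|\le2$, $1\le r\le4$, and
$|\zeta|\le1$.
\end{lemma}

From now on we regard $x(v,w)$ as a linear functional on $P$, given by its two
components $\beta\cdot x$ and $d\cdot x$. IC makes $x$ a gradient in $v$ and
$y=\one-x$ a gradient in $w$. To use both facts at once we smooth $x$. No
regularity of the mechanism is assumed.

\begin{lemma}\label{lem:smooth}
For every $\phi$-rule, the functions $\beta\cdot x$ and $d\cdot x$ are Lebesgue
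measurable on $\Omega\times\Omega$. Let $K\subset\Omega\times\Omega$ be compact,
and let $\xbar$ be the convolution of $x$ with a smooth probability density on
$P\times P$ that is supported in a sufficiently small ball around $0$. Then
$\xbar$ is smooth near $K$. There it is curl-free in $v$ for fixed $w$ and
curl-free in $w$ for fixed $v$.
\end{lemma}

\begin{theorem}\label{thm:expost}
For every convex cone $D$ of dimension at least two there is a number $B$ with
the following property. If the ratio of two public budgets is at least $B$,
then no randomized mechanism for divisible items on $D$ is IR ex interim, NPT
ex post, NS ex post, and IC ex interim. In particular, this holds with PO ex
post in place of NS ex post.
\end{theorem}
\begin{proof}
If there is no such $B$, then Lemma~\ref{lem:limit}(a) provides a $\phi$-rule
with $\phi\equiv1$. Take $\gamma,C$ from Lemma~\ref{lem:jump} and fix
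\[
0<a<\min\{1,\gamma/18\},\qquad z=a^2,\qquad S=\max\{2,\ 4C/(\gamma z)\}.
\]
Consider the trapezoid
$\Sigma=\{s(\beta+\sigma d):a\le s\le S,\ 0\le\sigma\le1\}$ and the set
\[
K=\{(rw+\zeta d,w):w\in\Sigma,\ 2\le r\le3,\ |\zeta|\le z\}.
\]
As $|\zeta|/(rs)\le1/2$ on $K$, this is a compact subset of
$\Omega\times\Omega$.

Let $\xbar$ be as in Lemma~\ref{lem:smooth}. If the support of the density is
small enough, then \eqref{eq:small} gives
\begin{equation}\label{eq:smallbar}
|d\cdot\xbar|\le\min\{1,2/s\}\quad\text{on }K .
\end{equation}
Near the points of $K$ with $s=S$ and $\zeta=\pm z$, Lemma~\ref{lem:jump} gives
$\pm S\,d\cdot x\ge S\gamma/s-SC/(s^2|\zeta|)$. The right side is continuous
and is at least $3\gamma/4$ at these points. So for a small enough support we
also have
\begin{equation}\label{eq:jumpbar}
\pm S\,d\cdot\xbar(rw\pm zd,w)\ge\gamma/2
\quad\text{for $w\in\Sigma$ with $s=S$, and $2\le r\le3$.}
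\end{equation}

For fixed $r$ and $\zeta$, the chain rule shows that the curl of
$w\mapsto\xbar(rw+\zeta d,w)$ is $r$ times the curl of $\xbar$ in $v$ plus the
curl of $\xbar$ in $w$. Both vanish. Hence
\[
F(w)=\int_2^3\big[\xbar(rw+zd,w)-\xbar(rw-zd,w)\big]\,dr
\]
is curl-free on $\Sigma$, and its line integral around the boundary of $\Sigma$
is zero. We estimate the four sides.

{\em Outer side, $s=S$.} The integral is $\int_0^1S\,d\cdot F\,d\sigma$, which
is at least $\gamma$ by \eqref{eq:jumpbar}.

{\em Inner side, $s=a$.} The integral is $\int_0^1a\,d\cdot F\,d\sigma$, which
is at most $2a$ in absolute value by \eqref{eq:smallbar}.

{\em Radial sides, $\sigma\in\{0,1\}$.} The integral is
$\int_a^S w\cdot F(w)\,ds/s$. For fixed $w$, the integral of $\xbar(\cdot,w)$
around the parallelogram with corners $2w\pm zd$ and $3w\pm zd$ is zero. This
means that
\[
w\cdot F(w)=\int_{-z}^{z}
d\cdot\big[\xbar(3w+\zeta d,w)-\xbar(2w+\zeta d,w)\big]\,d\zeta .
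\]
By \eqref{eq:smallbar}, $|w\cdot F(w)|\le8z/s$. So each radial side contributes
at most $\int_a^S8z/s^2\,ds\le8z/a=8a$ in absolute value.

Altogether $\gamma\le18a$, which contradicts the choice of $a$.
\end{proof}

Together with the positive result of \cite{DHS} we obtain the dichotomy.

\begin{corollary}\label{cor:dichotomy}
For $n\ge2$ agents, divisible items, and a convex cone $D$, the following are
equivalent.
(a) $D$ has dimension at most one.
(b) For {\em some} positive public budgets there is a deterministic mechanism
that is IR, PO, and IC.
(c) For {\em all} positive public budgets there is an admissible mechanism that
is PO ex post.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:cone} and~\ref{thm:expost}, each of (b) and (c) implies
(a). For the converse, the case $D=\{0\}$ is trivial. If $D$ is the ray through
$\alpha$, we follow \cite{DHS} and sell the bundle of all items as one
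divisible item, using Proposition~\ref{prop:clinching}. In every allocation the
numbers $\alpha\cdot x_i/\alpha(M)$ sum to at most $1$. A Pareto improvement
would therefore also be one for the single item.
\end{proof}

\paragraph{Randomized Mechanisms for Unrestricted Valuations.}
For $D=\reals^m_{\ge0}$, agent $2$ can raise his values together or one after
the other. Comparing the two paths restricts $\phi$.

\begin{lemma}\label{lem:paths}
If there is a $\phi$-rule on $\reals^m_{\ge0}$, then for every $t\ge1/m$,
\[
m\int_0^t\frac{\phi(s)}{s+\phi(s)}\,ds\ \le\ 1+\ln(mt).
\]
\end{lemma}

\begin{theorem}\label{thm:factor}
Let $D=\reals^m_{\ge0}$ and let the budgets be public.

(a) For divisible items and $1\le\rho<m$, no admissible mechanism is $\rho$-NS
ex post if the ratio of two budgets is large enough in terms of $m$ and $\rho$.

(b) For divisible items and all budgets, there is a deterministic mechanism
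that is IR, NPT, $m$-NS, and IC.

(c) For $m\ge5$ indivisible items, no admissible mechanism is PO ex post if the
ratio of two budgets is large enough.
\end{theorem}
\begin{proof}
(a) Otherwise Lemmas~\ref{lem:limit}(a) and~\ref{lem:paths} give
$(m/\rho)\ln(1+\rho t)\le1+\ln(mt)$ for all $t\ge1/m$. Since $m/\rho>1$, this
fails for large $t$.

(b) Sell each item separately by Proposition~\ref{prop:clinching}, with budgets
$b_i/m$. The total payments respect the budgets, and IR, NPT, and IC are
preserved because utilities add up. An agent who pays less than $b_i/m$ in
total is slack in each of the $m$ auctions. Each auction is NS, so the outcome
is $m$-NS.

(c) Otherwise Lemmas~\ref{lem:limit}(b) and~\ref{lem:paths} apply. For $s<1$
the integrand is $1-s$, so $t=0.7$ gives $0.455\,m\le1+\ln(0.7\,m)$. For $m=5$
the left side is $2.275$ and the right side is less than $2.26$. For $m\ge5$
the left side grows faster than the right side.
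\end{proof}

\paragraph{Randomized Mechanisms with Positive Transfers.}
In contrast to Theorems~\ref{thm:cone} and~\ref{thm:rays}, the negative results
of this section assume NPT. They are false without it.

\begin{proposition}\label{prop:lottery}
For $D=\reals^m_{\ge0}$, divisible or indivisible items, and all public
budgets, some randomized mechanism is IR ex interim, PO ex post, and IC ex
interim.
\end{proposition}
\begin{proof}
Draw agent $i$ with probability $b_i/\sum_kb_k$. Charge every other agent his
budget and give the proceeds to $i$. Let $i$ choose first and the others in
order of their indices, where each agent takes all remaining items for which he
reports a positive value. Order and payments do not depend on the reports, so
the mechanism is IC. The payments sum to zero and each has mean zero, so it is
IR ex interim.

Consider an outcome in which nobody is worse off than in a given realization.
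Agent $i$ cannot get more value, so he does not pay more. The other agents
cannot pay more. As the revenue does not fall, all payments are unchanged. By
induction along the order, every agent must then keep all items that he took,
and he values none of the items that remained after his turn. So nobody is
better off.
\end{proof}


\section{Conclusion and Future Work}
For divisible items and a common convex cone of additive valuations, we showed
that IR, NPT, PO, and IC can be achieved for all public budgets only in
dimension at most one, whether PO is required ex interim or ex post. For
unrestricted valuations we determined the best factor in the no-sale condition.
Our ex post results do not cover budgets of similar size, or two, three, or
four indivisible items. Our results also do not classify agent-specific
domains, or non-convex domains whose rays all have different supports, such as
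private interest sets.


\appendix

\section{Proof of Lemma~\ref{lem:budget}}
(a) By symmetry it suffices to treat agent $1$. Let $x=x(v,w)$, let
$T=\{\tau\in[0,1]:p(\tau v,w)=b_1\}$, and let $\tau^*=\inf T$. For
$\tau<\tau^*$ agent $1$ is slack at $(\tau v,w)$, so he receives every item
with $\tau v_j>w_j$. From \eqref{eq:env} and $U(0,w)\ge0$ we get
\[
U(\tau^*v,w)\ge\sum_j[\tau^*v_j-w_j]^+\ge(\tau^*v-w)\cdot x .
\]
For $\tau\in T$ we have $v\cdot x(\tau v,w)\le v\cdot x$ by WMON, and
$U(\tau v,w)\ge U(\tau^*v,w)$ by \eqref{eq:ic}. Hence
\[
b_1=\tau v\cdot x(\tau v,w)-U(\tau v,w)\le(\tau-\tau^*)\,v\cdot x+w\cdot x .
\]
Taking the infimum over $\tau\in T$ proves the claim.

(b) By (a), agent $2$ is slack at $(0,\tau w)$ for every $\tau>0$, and so he
receives everything. By IC his payment does not depend on $\tau$. By IR it is
at most $\tau w(M)$ for every $\tau>0$, so $q(0,w)\le0$. IR also gives
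$p(0,w)\le0$ and $p(0,w)+q(0,w)\ge0$. Thus $U(0,w)=-p(0,w)=0$.

\section{Proof of Lemma~\ref{lem:limit}}
Take a sequence of such mechanisms with $b_1=1$ and $b_2\to\infty$, and let
$(x,y,p,q)$ be the expected outcome of one of them at $(v,w)$. By NPT and IR it
lies in the compact set $[0,1]^{2m}\times[0,1]\times[0,w(M)]$.

We first check \eqref{eq:poor}. Let $v_j>w_j$. With probability at least
$1-x_j$, agent $1$ does not receive all of item $j$. In case (a) he then pays
at least $1/\rho$, by $\rho$-NS. In case (b) he then pays more than $1-w_j$.
Otherwise he could take the item and pay its holder, if there is one, the
holder's value, which is at most $w_j$; this would contradict PO. Since all
payments are non-negative, \eqref{eq:poor} follows.

Next we consider \eqref{eq:rich}. Let $E$ be the event that agent $2$ pays less
than $b_2/\rho$ in case (a), and at most $b_2-w(M)$ in case (b). His payment is
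non-negative with mean at most $w(M)$. By Markov's inequality, $\Pr[E]\to1$ for
every fixed profile. On $E$ the realized allocation satisfies \eqref{eq:rich}.
In case (a) this is $\rho$-NS for agent $2$. In case (b) it follows from PO,
since agent $2$ can afford to compensate any holder who values an item less
than he does.

By Tychonoff's theorem, the sequence of expected outcome functions has a
cluster point in the topology of pointwise convergence on $D\times D$.
Feasibility, IC, $U,V\ge0$, and \eqref{eq:poor} are closed conditions that hold
along the sequence. The equations in \eqref{eq:rich} hold in the limit at every
profile. So the cluster point is a $\phi$-rule.

\section{Proof of Lemma~\ref{lem:jump}}
Let $\gamma=\frac12\min\{\max_jd_j/\beta_j,\ \max_j(-d_j/\beta_j)\}>0$.
Replacing $(d,\sigma,\zeta)$ by $(-d,-\sigma,-\zeta)$ if necessary, we may
assume $\zeta\ge0$. Put
\[
g_j=\frac{s\,d_j}{w_j}=\frac{d_j}{\beta_j+\sigma d_j},\qquad
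G=\max_jg_j,\qquad
\mu=\max_j\frac1{w_j}\le\frac{2}{s\min_j\beta_j}.
\]
By \eqref{eq:normal} we have $|g_j|\le1/3$ and $G\ge\gamma$, and some item $k$
has $g_k<0$. For $\eta>0$ consider the report $\hat v=w+\eta(w+sd)$. It lies in
$D$, since it is a multiple of $\beta+(\sigma+\eta/(1+\eta))d$. Its ratios
$\hat v_j/w_j=1+\eta(1+g_j)$ all exceed $1$, and the largest is
$R=1+\eta(1+G)$. Let $(\hat x,\hat p)$ be agent $1$'s outcome at $(\hat v,w)$.
We bound $U(\hat v,w)$ from below, deduce that $\hat p$ is very close to $1$,
and then let the type $rw+\zeta d$ report $\hat v$.

(a) Let $1/R<\tau<1$. At $(\tau\hat v,w)$ some item has $\tau\hat v_j>w_j$, and
by \eqref{eq:price} agent $1$ receives at most $\mu$ of it. By \eqref{eq:poor}
he pays $p\ge1-\mu$. Since his utility is non-negative, his allocation
satisfies $\hat v\cdot x\ge p/\tau$. IC now gives
$U(\hat v,w)\ge(1/\tau-1)(1-\mu)$, and letting $\tau\to1/R$ yields
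\[
U(\hat v,w)\ge\eta(1+G)(1-\mu).
\]

(b) Let $\Delta=\sum_j(G-g_j)w_j\hat x_j$, a sum of non-negative terms. By
\eqref{eq:price},
\[
U(\hat v,w)=w\cdot\hat x-\hat p+\eta\big[(1+G)\,w\cdot\hat x-\Delta\big]
\le\eta(1+G-\Delta).
\]
With (a) this gives $\Delta\le(1+G)\mu\le2\mu$. As $G-g_k\ge\gamma$, we get
$\hat x_k\le2\mu^2/\gamma$. Because $\hat v_k>w_k$, condition \eqref{eq:poor}
applies to item $k$. Together with $U(\hat v,w)\ge0$ it gives
\[
R\,w\cdot\hat x\ge\hat v\cdot\hat x\ge\hat p\ge1-2\mu^2/\gamma .
\]

(c) We have $d\cdot\hat x=(G\,w\cdot\hat x-\Delta)/s$. By IC,
\[
U(rw+\zeta d,w)\ge\Big(r+\frac{\zeta G}{s}\Big)w\cdot\hat x
-\frac{\zeta\Delta}{s}-\hat p
\ge\Big(r+\frac{\zeta G}{s}\Big)\frac{1-2\mu^2/\gamma}{R}-\frac{2\mu}{s}-1 .
\]
Let $\eta\to0$, so that $R\to1$. Using $r+\zeta G/s\le5$ we obtain
\[
U(rw+\zeta d,w)\ge r-1+\frac{\gamma\zeta}{s}-\frac{10\mu^2}{\gamma}
-\frac{2\mu}{s}\ge r-1+\frac{\gamma\zeta}{s}-\frac{C}{s^2},
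\]
where $C$ depends only on $\gamma$ and $\min_j\beta_j$. On the other hand,
\eqref{eq:price} gives $U(rw,w)\le(r-1)\,p(rw,w)\le r-1$. Finally,
\eqref{eq:ic} gives
$\zeta\,d\cdot x(rw+\zeta d,w)\ge U(rw+\zeta d,w)-U(rw,w)$, and the lemma
follows.

\section{Proof of Lemma~\ref{lem:smooth}}
On $\Omega\times\Omega$ we have $y=\one-x$ by \eqref{eq:rich}. Let
$e\in\{\beta,d\}$ and $f=e\cdot x$. Let $h>0$ and $u,u'\in P$ be such that the
reports below lie in $\Omega$. Applying WMON first to agent $1$ and then to
agent $2$ gives
\[
f(v+he+u,\ w-he+u')\ \ge\ f(v,w)-\frac{\|u\|_1+\|u'\|_1}{h}.
\]
So the upper limit of $f$ at $(v,w)$ is at most the lower limit of $f$ at
$(v+he,w-he)$, where both limits are taken in $\Omega\times\Omega$. Along a
line with direction $(e,-e)$, the open intervals between the lower and the
upper limit are therefore pairwise disjoint. Hence such a line contains only
countably many points of discontinuity of $f$. The points of discontinuity form
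a Borel set, which by Fubini's theorem has measure zero. Thus $f$ is Lebesgue
measurable. As it is bounded, $\xbar$ is well defined and smooth near $K$.

For fixed $w$, the function $U(\cdot,w)$ is convex and Lipschitz on $\Omega$.
By \eqref{eq:ic}, its derivatives $\partial_\beta U$ and $\partial_dU$ in the
directions $\beta$ and $d$ equal $\beta\cdot x$ and $d\cdot x$ almost
everywhere. For every smooth $\psi$ with compact support in $\Omega$,
integration by parts gives
\[
\int_\Omega\big[(\beta\cdot x)\,\partial_d\psi
-(d\cdot x)\,\partial_\beta\psi\big]
=-\int_\Omega U\,(\partial_\beta\partial_d\psi-\partial_d\partial_\beta\psi)=0 .
\]
Take for $\psi$ the convolution kernel centered at a point near $K$, viewed as
a function of $v$ with $w$ fixed, and integrate over $w$. This shows
$\partial_d(\beta\cdot\xbar)=\partial_\beta(d\cdot\xbar)$ for the derivatives
in $v$. The same argument for $V(v,\cdot)$, whose gradient is $\one-x$, gives
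this equation for the derivatives in $w$.

\section{Proof of Lemma~\ref{lem:paths}}
Let $v=t\one$ and $T=t+1$. We evaluate $V(v,T\one)-V(v,0)$ by \eqref{eq:env}
along two paths.

{\em Path 1:} $w=s\one$ for $0<s\le T$. For $s>t$ we have $x=0$ by
\eqref{eq:rich}. For $s\le t$ we have $x(M)\le\min\{m,1/s\}$ by
\eqref{eq:price}. Since $y=\one-x$,
\begin{equation}\label{eq:diag}
V(v,T\one)-V(v,0)\ge mT-\int_0^t\min\{m,1/s\}\,ds=mT-1-\ln(mt).
\end{equation}

{\em Path 2:} The coordinates of $w$ rise from $0$ to $T$ one after the other.
In stage $j$ we have $w=(T,\dots,T,s,0,\dots,0)$, with $s$ in position $j$. Fix
$0<s<t$ and let $L=\{j+1,\dots,m\}$. For $s<r<t$, let $v^r$ be $v$ with its
$j$-th coordinate lowered to $r$.

Suppose that agent $1$ reports $\eta>0$ on $L$ and $0$ elsewhere. He then pays
at most $m\eta$, because $U\ge0$. By \eqref{eq:poor} he receives at least
$1-m\eta/\phi(0)$ of each item in $L$. Letting $\eta\to0$, IC gives
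$U(v^r,w)\ge t|L|$.

At $(v^r,w)$ agent $1$ receives none of the items $1,\dots,j-1$, by
\eqref{eq:rich}. So $U(v^r,w)\le t|L|+r\,x_j(v^r,w)-p(v^r,w)$. Together with
\eqref{eq:poor} this gives
\[
r\,x_j(v^r,w)\ge p(v^r,w)\ge\phi(s)\big(1-x_j(v^r,w)\big).
\]
By WMON, $x_j(v,w)\ge x_j(v^r,w)\ge\phi(s)/(r+\phi(s))$. Letting $r\to s$ we
get $y_j(v,w)\le1-\phi(s)/(s+\phi(s))$. For $s\ge t$ we use $y_j\le1$. Summing
over the $m$ stages gives
\begin{equation}\label{eq:stair}
V(v,T\one)-V(v,0)\le mT-m\int_0^t\frac{\phi(s)}{s+\phi(s)}\,ds .
\end{equation}
The lemma follows from \eqref{eq:diag} and \eqref{eq:stair}.

\end{document}
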